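# One Edge Decides: An All-or-Nothing Law for Generalized Low-Rank Matrix Bandits with Graph Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix bandits often come with a similarity graph over the actions, and it has been suggested that regret falls steadily as this graph becomes richer. We show that it can instead fall all at once. Let the parameter be a $d\times d$ matrix of rank at most $r\ll d$, let the action set be the unit Frobenius ball, and put $k=(2d-r)r$. The nodes of an arbitrary graph carry Gaussian features, conditioned on adjacent nodes having equal expected rewards. If the graph Laplacian has rank at most $k-1$, every policy has worst-case regret $\Omega(\min\{T,k\sqrt T\})$, as it does with no graph. If the rank is at least $k$, the minimax regret is of order $\sqrt T$. A single edge therefore changes the regret by a factor $\Omega(dr)$. The lower bound rests on a stronger fact: one edge before the graph determines the parameter up to scale, the features are statistically indistinguishable from pure noise. For approximately smooth regular graphs and Gaussian rewards, we also determine the minimax regret up to logarithmic factors.

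## 1. Introduction

In a bandit problem, a decision-maker repeatedly chooses an action and learns only from the reward that it produces. In applications such as online advertising, an action is described by a matrix of interactions between user and item features. Its reward depends on a few latent factors, which leads to low-rank matrix bandits. The platform may also know that certain actions earn similar rewards, and this knowledge is naturally recorded as a graph.

Wang et al. (2025) combine the two kinds of information through a nuclear norm penalty and a Laplacian penalty. Their Theorem 4 multiplies a graph-free regret bound by a factor $\zeta\in(0,1]$, which is said to decrease as the graph becomes richer. They give no lower bound, and their analysis leaves the size of the gain unsettled. The factor is defined there as $\|A\|\|B\|$, where $\|A^{-1}\|,\|B^{-1}\|\le1$ by their Lemma B.3, and these inequalities imply $\zeta\ge1$.

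We ask how much a graph can reduce the regret of the best possible policy, and how rich it must be to do so. As in the richness experiment of Wang et al., the nodes carry Gaussian feature matrices. We tie these features to the parameter through the Laplacian penalty itself. Write $k=(2d-r)r$ for the effective dimension. Our contributions are as follows.

1. **An exact threshold.** For exactly smooth graphs, richness is measured by the rank of the Laplacian. At rank $k-1$ the regret is still $\Omega(k\sqrt T)$ for $T\ge k^2$. At rank $k$ it is of order $\sqrt T$. This holds for every graph and every link with derivative bounded above and below.

2. **Two tools for lower bounds.** We show that a random subspace with a planted rank-$r$ matrix is close in total variation to an unplanted one, up to the last codimension before the matrix becomes identifiable. We also show that $T$ adaptive rewards carry $O(\rho\sqrt T)$ nats about a parameter of norm $\rho$, for any prior and any side information.

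3. **The value of inexact edges.** If the graph has $|\mathcal E|$ edges of finite strength $\alpha$, the regret is $\Omega(\min\{T,k\sqrt T,kT/(\alpha|\mathcal E|)\})$. A fixed graph of this kind cannot improve the order of the coefficient of $\sqrt T$ at long horizons. We give a matching upper bound for regular graphs.

### 1.1. Related Literature

**1.1.1. Low-Rank Matrix Bandits.** Two-stage algorithms were developed by Jun et al. (2019), Lu et al. (2021), Kang et al. (2022) and Jang et al. (2024). On the Frobenius ball, Lu et al. prove an $\Omega(dr\sqrt T)$ lower bound. Huang et al. (2021) attain this rate, up to logarithms, for well-conditioned parameters of constant norm. The lower bound uses a linear space of rank-$r$ matrices of dimension $dr$. Inside such a space, $dr$ generic edges already identify the parameter up to scale, so that argument stops at about half of our threshold. With $k-1$ edges only finitely many directions remain, and local perturbation arguments are unavailable.

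**1.1.2. Bandits with Graph Information.** Kocák et al. (2020) bound the regret through an effective dimension of the Laplacian and give a lower bound for unions of cliques. Ma and Scarlett (2026) prove a lower bound for general kernels in terms of the information gain. These results concern ellipsoidal classes without a rank constraint. In such a class an exact edge removes at most one dimension from a linear problem.

**1.1.3. Identifiability and Sharp Thresholds.** It is known that one generic equation more than the dimension identifies a point of a variety (Eldar et al. 2012, Breiding et al. 2023). Our upper bound is a quantitative form of this fact. Johnston et al. (2023) and Dastidar et al. (2025) study the search for low-rank matrices in a subspace, and the latter note that spurious solutions appear as soon as the identifiability threshold is crossed. A regret lower bound needs much more: the real solutions must be exponentially numerous and spread out under the posterior.

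We prove this with the Kac–Rice formula (Azaïs and Wschebor 2009) and a truncated second moment, modeled on the analysis of spiked Wishart matrices by Perry et al. (2018). All-or-nothing transitions in sparse regression were established by Reeves et al. (2019), with the threshold located up to a factor $1+o(1)$. To our knowledge, neither indistinguishability at the critical codimension nor a one-edge jump in regret was previously known.

### 1.2. Notations and Preliminaries

We identify $d\times d$ matrices with vectors in $\mathbb R^D$, where $D=d^2$. The Frobenius norm is $\|\cdot\|_F$, the Euclidean and operator norms are $\|\cdot\|$, and $\sigma_j$ is the $j$-th largest singular value. Set
$$m=k-1,\qquad a=r(d-r),\qquad a'=rd-1,\qquad\text{so that } m=a+a'.$$
Let $\mathcal M$ be the $m$-dimensional manifold of rank-$r$ matrices with unit Frobenius norm. Its closure is $\overline{\mathcal M}$, and $\mathcal M_0=\{\theta\in\mathcal M:\sigma_r(\theta)^2\ge0.99/r\}$. The positive constants $c,C$ may change between lines and depend at most on the reward model. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

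**Definition 1 (Prior).** The distribution $\nu$ on $\mathcal M$ is the law of $UB$. Here $U$ is uniform among $d\times r$ matrices with orthonormal columns, and $B$ is independent and uniform on the unit sphere of $\mathbb R^{r\times d}$.

We use three standard facts.

- **(F1)** For $N\ge p$, all singular values of a standard Gaussian $N\times p$ matrix lie within $\sqrt p+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001).
- **(F2)** If $W\sim\mathrm{Beta}(i/2,j/2)$ for positive integers $i,j$, then $\Pr(W\le v)\le e^{(i+j)H(j/(i+j))/2}v^{i/2}$, where $H$ is the binary entropy in nats (Dasgupta and Gupta 2003, Lemma 2.2). If $j=1$, comparison with $\mathrm{Beta}(i/2,1)$ gives $\Pr(W\le v)\le v^{i/2}$.
- **(F3)** For laws $P_1,P_2$ and an event $\mathcal A$, data processing gives $P_1(\mathcal A)\log(1/P_2(\mathcal A))\le\mathrm{KL}(P_1\|P_2)+\log2$.

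### 1.3. Organization of This Paper

Section 2 sets up the model, and Section 3 describes a policy for graphs above the threshold. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

The unknown parameter is $\Theta^*=\rho\theta$, with $\rho\in(0,1]$ and $\theta\in\overline{\mathcal M}$. In round $t$ the decision-maker chooses $X_t\in\mathcal X=\{X:\|X\|_F\le1\}$. With $z_t=\langle X_t,\Theta^*\rangle$, the reward $y_t$ has density $\exp\{(yz_t-b(z_t))/\phi\}$ with respect to a fixed measure. Its mean is $\mu(z_t)$, where $\mu=b'$, and its variance is $\phi\mu'(z_t)$. The cumulative regret is
$$R_T=\sum_{t=1}^T\Big[\max_{X\in\mathcal X}\mu(\langle X,\Theta^*\rangle)-\mu(z_t)\Big].$$

Before the first round, the decision-maker sees a graph $\mathcal G$ with $n$ nodes and edge set $\mathcal E$, together with node features $F_1,\dots,F_n\in\mathbb R^{d\times d}$. Given a strength $\alpha\ge0$, the features have joint density proportional to
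$$\exp\Big\{-\frac12\sum_{i=1}^n\|F_i\|_F^2-\frac\alpha2\sum_{\{i,j\}\in\mathcal E}\langle F_i-F_j,\theta\rangle^2\Big\}.\tag{1}$$
The second sum is the Laplacian penalty of Wang et al. (2025). At $\alpha=0$ the graph is unrelated to the rewards. The limit $\alpha=\infty$ is the *exactly smooth* case, in which adjacent nodes have equal expected rewards.

The nodes become actions in $\mathcal X$ after division by a common factor. Our lower bounds allow the decision-maker to see the unscaled features, and our policy is unaffected by the scaling.

Let $L$ be the Laplacian of $\mathcal G$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Its rank is the number of edges in a spanning forest. We study the minimax regret
$$\mathfrak R_T(\mathcal G,\alpha)=\inf_{\text{policies}}\ \sup_{\Theta^*}\ \mathbb E R_T,$$
where the expectation includes the features. The best achievable graph factor is the ratio $\zeta^*$ of $\mathfrak R_T(\mathcal G,\alpha)$ to its value for a graph with no edges.

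## 3. Method

The policy has two stages. It takes an integer $\ell$ with $k\le\ell\le\operatorname{rank}L$.

> **Algorithm 1 (Direction Then Sign).**
> 1. Let $Z\in\mathbb R^{\ell\times D}$ have rows $Z_j=\sum_iu_j(i)F_i$, for $j\le\ell$.
> 2. Compute $\hat\theta\in\arg\min_{\theta'\in\overline{\mathcal M}}\|Z\theta'\|$, and set $S_0=0$.
> 3. In round $t$, let $s_t=1$ if $S_{t-1}\ge0$ and $s_t=-1$ otherwise. Play $s_t\hat\theta$ and set $S_t=S_{t-1}+s_t(y_t-\mu(0))$.

### 3.1. Estimation of the Direction with Graph Information

Steps 1 and 2 use no rewards. They select the smoothest unit matrix of rank at most $r$. This problem is nonconvex, and we make no claim about its running time.

### 3.2. Action Selection Strategy

The density (1) is the same for $\theta$ and $-\theta$, so the sign must be learned from rewards. Step 3 does this by following the leader between two actions.

## 4. Theory

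We first list the assumptions. We then bound what the graph and the rewards reveal below the threshold, analyze Algorithm 1 above it, and combine the results.

### 4.1. Assumptions

Both assumptions hold throughout the paper.

**Assumption 1 (Low Rank).** We have $d\ge C_0r$ for a sufficiently large universal constant $C_0$.

**Assumption 2 (The Inverse Link Function).** We have $0<c_\mu\le\mu'(z)\le k_\mu$ for $|z|\le1$.

Assumption 2 covers linear, logistic and Poisson rewards. Assumption 1 gives $a\ge k/3$ and $k\ge d\ge C_0$. It therefore lets us absorb polynomial factors in $d$ into bounds of the form $e^{-ck}$.

### 4.2. Deriving the Lower Bound below the Threshold

The first lemma reduces all graphs of small Laplacian rank to one experiment.

**Lemma 1.** *Let $\eta_j=(1+\alpha\lambda_j)^{-1/2}$, with $\infty\cdot0=0$. The vectors $\sum_iu_j(i)F_i$ are independent with laws $N(0,I-(1-\eta_j^2)\theta\theta^\top)$. If $\operatorname{rank}L\le m$, the features can be simulated, without knowing $\theta$, from a matrix $Z\in\mathbb R^{m\times D}$ with independent $N(0,I-\theta\theta^\top)$ rows. The same simulation turns a standard Gaussian $Z$ into independent standard Gaussian features.*

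Let $\mathbb P$ be the joint law of $\theta\sim\nu$ and this matrix $Z$. Let $\mathbb Q$ be the standard Gaussian law on $\mathbb R^{m\times D}$.

**Theorem 1 (Indistinguishability at $k-1$ Edges).**

1. *The law of $Z$ under $\mathbb P$ is within $4\sqrt{r/d}$ of $\mathbb Q$ in total variation.*
2. *There are a universal $c_1>0$ and a set $\mathcal R$ of pairs $(\theta,Z)$ with $\mathbb P(\mathcal R)\ge1-5/d$ such that every randomized estimator $\hat X(Z)\in\mathcal X$ satisfies*
$$\mathbb P\big(\mathcal R\cap\{\langle\hat X,\theta\rangle\ge3/4\}\big)\le e^{-c_1k}.$$

The decision-maker must therefore obtain $\Omega(k)$ nats from the rewards. Chen et al. (2024) bound the information in a linear bandit under a specific prior. Our posterior is supported on the solutions of a random polynomial system, so we need a bound that holds for all priors.

**Lemma 2 (Information in Adaptive Rewards).** *Let $\Theta^*$ have any prior on the unit ball, and let $\mathcal F_0$ contain arbitrary side information and the policy's random seed. Suppose that $\Theta^*-\mathbb E\Theta^*$ lies in the range of an orthogonal projection $\Pi$. Then*
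$$I(\Theta^*;y_1,\dots,y_T\mid\mathcal F_0)\le K_\mu\Big(\mathbb E\|\Theta^*-\mathbb E\Theta^*\|_F^2\sum_{t=1}^T\mathbb E\|\Pi X_t\|_F^2\Big)^{1/2},$$
*where $K_\mu=k_\mu(\phi k_\mu+k_\mu^2)^{1/2}/(2\phi c_\mu)$.*

**Theorem 2 (Regret below the Threshold).** *Suppose that $\operatorname{rank}L\le k-1$. For every $\alpha\in[0,\infty]$, every $\rho\in(0,1]$ and every policy, some $\Theta^*\in\rho\mathcal M_0$ satisfies*
$$\mathbb ER_T\ge c\min\{\rho T,\ k^2/\rho\}.$$
*In particular, $\mathfrak R_T(\mathcal G,\alpha)\ge c\min\{T,k\sqrt T\}$.*

The hard parameters are well conditioned. As in Lu et al. (2021), the minimax bound uses the norm $\rho=\min\{1,k/\sqrt T\}$.

### 4.3. Analyzing the Regret above the Threshold

**Theorem 3 (The Regret of Algorithm 1).** *For $k\le\ell\le\operatorname{rank}L$ and every $\Theta^*$,*
$$\mathbb ER_T\le C\sqrt T+CT(1+\alpha\lambda_\ell)^{-(\ell-k+1)/\ell}.$$
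*If in addition $\ell\ge Ck$ and $\alpha\lambda_\ell\ge15$, then*
$$\mathbb ER_T\le C\sqrt T+\frac{CkT}{\alpha\ell\lambda_\ell}.$$

The second term vanishes when $\alpha=\infty$. A finite strength also gives regret $O(\sqrt T)$ if $\alpha\lambda_k\ge T^{k/2}$, or if $\alpha\lambda_{2k}\ge T$. The next theorem shows that the strength of a fixed graph must grow with the horizon.

**Theorem 4 (Lower Bounds for All Graphs).** *Every graph satisfies $\mathfrak R_T(\mathcal G,\alpha)\ge c\sqrt T$. If $\alpha<\infty$, then also*
$$\mathfrak R_T(\mathcal G,\alpha)\ge c\min\Big\{T,\ k\sqrt T,\ \frac{kT}{\alpha|\mathcal E|}\Big\}.$$
*The latter bound holds even over parameters with $\|\Theta^*\|_F=1$ and $\sigma_r(\Theta^*)^2\ge3/(4r)$.*

### 4.4. Deriving the Overall Minimax Regret

For tightness we need a graph-free benchmark. It follows from noisy subspace iteration (Hardt and Price 2014, Huang et al. 2021). We claim no novelty for it and include a proof for completeness.

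**Proposition 1.** *For rewards $y_t\sim N(z_t,1)$, a policy that ignores the graph has regret $\tilde{\mathcal O}(k\sqrt T)$ for every $\Theta^*$.*

**Theorem 5 (Overall Regret).**

1. *For every graph and every $T\ge k^2$,*
$$\mathfrak R_T(\mathcal G,\infty)\ge ck\sqrt T\ \text{ if }\operatorname{rank}L\le k-1,\qquad \mathfrak R_T(\mathcal G,\infty)\asymp\sqrt T\ \text{ if }\operatorname{rank}L\ge k.$$
*For rewards $N(z_t,1)$, the first bound is tight up to logarithmic factors. Up to such factors, $\zeta^*$ equals $1$ below the threshold and $1/k$ from the threshold on.*
2. *Let $\mathcal G$ be $\Delta$-regular, with $n\ge Ck$ and $\alpha\Delta\ge30$. For rewards $N(z_t,1)$, the minimax regret equals*
$$\min\Big\{k\sqrt T,\ \sqrt T+\frac{kT}{\alpha|\mathcal E|}\Big\}$$
*up to constant and logarithmic factors.*

## 5. Examples

**The impact of graph richness.** Take $\alpha=\infty$ and $T\ge k^2$. Every tree on $k+1$ nodes gives regret $O(\sqrt T)$. Deleting any one of its edges raises the regret to $\Omega(k\sqrt T)$. The complete graph on $k$ nodes has $\binom k2$ edges and still gives regret $\Omega(k\sqrt T)$.

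**The role of low rank.** Without the rank constraint, the same tree leaves a linear bandit of dimension $d^2-k$. Each kind of structure alone thus leaves a high-dimensional problem, while the two together leave only a choice of sign.

**Finite action sets.** The proof of Theorem 2 uses only that the actions lie in the unit ball and that $\max_X\langle X,\theta\rangle\ge7/8$ for each $\theta\in\mathcal M$. It therefore applies to a symmetric $1/2$-net of $\mathcal M$, which can be chosen with $e^{O(k)}$ elements. For $r=1$ these elements are user–item products $pq^\top$. When $\alpha=\infty$, the $O(\sqrt T)$ bound also persists, with $\hat\theta$ replaced in Step 3 by its best action.

## 6. Conclusion

In this model, an exactly smooth graph leaves the order of the regret unchanged until its Laplacian has rank $(2d-r)r$. At that rank it removes all dependence on the dimension. An approximately smooth graph improves the order of the regret only over a bounded range of horizons.

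Our proofs use Gaussian node features and a rich action set. It remains open whether the jump persists for rank-one node features or for polynomially many actions. We also leave open how many edges a computationally efficient policy needs.

---

# Supplemental Material

## Appendix A. Proof of Lemma 1

The change of variables $Z_j=\sum_iu_j(i)F_i$ is orthogonal. It turns the exponent in (1) into $-\frac12\sum_j(\|Z_j\|^2+\alpha\lambda_j\langle Z_j,\theta\rangle^2)$, which gives the stated laws.

For the simulation, start from a matrix $Z$ with $m$ rows and take independent standard Gaussian vectors $g_j$. Use $(1-\eta_j^2)^{1/2}Z_j+\eta_jg_j$ for $j\le\operatorname{rank}L$ and $g_j$ for the other indices, and invert the change of variables. In both cases the covariances are as claimed. ∎

## Appendix B. Proof of Theorem 1

The proof has three steps.

- **Step 1.** Two independent draws from $\nu$ are exponentially less likely to be close than two points of an $m$-dimensional sphere (Lemma B.1).
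- **Step 2.** The planted solution of $Z\theta=0$ is usually well separated from the others (Lemma B.2). This removes a logarithmic divergence from the second moment.
- **Step 3.** A truncated likelihood ratio is a weighted count of solutions, whose first two moments follow from the Kac–Rice formula (Lemma B.3).

Put $N_m=2^{m/2}\Gamma(m/2+1)$, so that the unit ball of $\mathbb R^m$ has volume $(2\pi)^{m/2}/N_m$. All constants in this appendix are universal.

**Lemma B.1.** *Fix $\theta\in\mathcal M_0$, draw $\theta'\sim\nu$, and put $q=\langle\theta,\theta'\rangle$ and $h=(1-q^2)^{-m/2}$. Then:*

*(a) $\mathbb E[h;\,|q|<1/10]\le1+4r/d+e^{-ck}$.*

*(b) $\mathbb E[h;\,|q|\ge1/10,\ h\le d^{8m}]\le e^{-ck}$.*

*(c) $\nu(\mathcal M_0)\ge1-1/d$. On $\mathcal M_0$, the measure $\nu$ has a density $f_\nu$ with respect to the volume of $\mathcal M$, and $(2\pi)^{m/2}f_\nu\le k\,0.52^aN_m$.*

Let $Z|_\theta$ be the restriction of $Z$ to the tangent space $T_\theta\mathcal M$, written as an $m\times m$ matrix in an orthonormal basis. Let $J(\theta,Z)=|\det Z|_\theta|$. Define $\mathcal R$ as the set of pairs satisfying
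$$\theta\in\mathcal M_0,\quad Z\theta=0,\quad\|Z\|\le d^3,\quad\sigma_m(Z|_\theta)\ge d^{-4},\quad J(\theta,Z)\ge\frac{N_m}{2kd^2}.$$

**Lemma B.2.** *We have $\mathbb P(\mathcal R)\ge1-5/d$. If $(\theta,Z)\in\mathcal R$ and $\theta'\in\mathcal M\setminus\{\pm\theta\}$ satisfies $Z\theta'=0$, then $(1-\langle\theta,\theta'\rangle^2)^{1/2}\ge d^{-8}$.*

**Lemma B.3 (Kac–Rice Formula).** *Let $\Pi$ be an orthogonal projection of $\mathbb R^D$, and let $\mathcal O\subset\mathcal M$ be an open set on which $\Pi\theta\ne0$. Let $Z=G\Pi$ with $G\sim\mathbb Q$. For every measurable $f\ge0$ that vanishes where $J=0$,*
$$\mathbb E\sum_{\theta\in\mathcal O:\ Z\theta=0,\ J>0}\frac{(2\pi)^{m/2}f(\theta,Z)}{J(\theta,Z)}=\int_{\mathcal O}\|\Pi\theta\|^{-m}\,\mathbb E[f(\theta,Z)\mid Z\theta=0]\,d\theta.$$

**Proof of Theorem 1.** Define a measure on $\mathcal M$ by
$$\Lambda_Z=\sum_{\theta:\,(\theta,Z)\in\mathcal R}\frac{(2\pi)^{m/2}f_\nu(\theta)}{J(\theta,Z)}\,\delta_\theta.$$
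By Lemma B.1(c), each atom has mass at most $2k^2d^2\,0.52^a\le e^{-ck}$. Lemma B.3 with $\Pi=I$ gives, for all $f\ge0$,
$$\mathbb E_{\mathbb Q}\int f(\theta,Z)\,\Lambda_Z(d\theta)=\mathbb E_{\mathbb P}[f(\theta,Z);\mathcal R].\tag{2}$$

Let $g:[-1,1]\to[0,1]$ be measurable, and write $q=\langle\theta,\theta'\rangle$. By (2),
$$\mathbb E_{\mathbb Q}\iint g(q)\,d\Lambda_Z\,d\Lambda_Z=\mathbb E_{\mathbb P}\Big[\int g(q)\,\Lambda_Z(d\theta');\ \mathcal R\Big].$$
The atoms $\theta'=\pm\theta$ contribute at most $2e^{-ck}$. By Lemma B.2, every other atom has $h\le d^{8m}$. Condition on $\theta$, and apply Lemma B.3 in the variable $\theta'$ with
$$\Pi=I-\theta\theta^\top,\qquad\mathcal O=\mathcal M\setminus\{\pm\theta\},\qquad f=f_\nu(\theta')\,g(q)\,\mathbf 1\{\theta'\in\mathcal M_0,\ h\le d^{8m},\ J>0\}.$$
Since $\|\Pi\theta'\|^{-m}=h$, we obtain
$$\mathbb E_{\mathbb Q}\iint g(q)\,d\Lambda_Z\,d\Lambda_Z\le2e^{-ck}+\sup_{\theta\in\mathcal M_0}\mathbb E_{\theta'\sim\nu}\big[g(q)h;\ h\le d^{8m}\big].\tag{3}$$

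*Part 1.* Let $\Lambda=\Lambda_Z(\mathcal M)$. By (2), $\mathbb E_{\mathbb Q}\Lambda\ge1-5/d$. By (3) and Lemma B.1, $\mathbb E_{\mathbb Q}\Lambda^2\le1+4r/d+e^{-ck}$. Hence $\mathbb E_{\mathbb Q}(1-\Lambda)^2\le16r/d$. For any Borel set $\mathcal A$, equation (2) gives $\mathbb P(Z\in\mathcal A)\ge\mathbb E_{\mathbb Q}[\Lambda;\mathcal A]$. Therefore
$$\mathbb Q(\mathcal A)-\mathbb P(Z\in\mathcal A)\le\mathbb E_{\mathbb Q}|1-\Lambda|\le4\sqrt{r/d}.$$

*Part 2.* By conditioning on its seed, we may take $\hat X$ to be deterministic. Let $\mathcal K=\{\theta\in\mathcal M:\langle\hat X,\theta\rangle\ge3/4\}$. Any two points of $\mathcal K$ satisfy $\|\theta+\theta'\|_F\ge3/2$, and hence $q\ge1/8$. By (2), Jensen's inequality, (3) and Lemma B.1(b),
$$\mathbb P(\mathcal R\cap\{\theta\in\mathcal K\})=\mathbb E_{\mathbb Q}\Lambda_Z(\mathcal K)\le\Big(\mathbb E_{\mathbb Q}\iint\mathbf 1\{q\ge1/8\}\,d\Lambda_Z\,d\Lambda_Z\Big)^{1/2}\le e^{-c_1k}.\qquad∎$$

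### B.1. Proof of Lemma B.1

Write $\theta'=UB$ with $U=G(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $d\times r$ matrix. The event $\mathcal A=\{\sigma_r(G)^2\ge0.99\,\sigma_1(G)^2\}$ depends only on $G^\top G$, so it is independent of $U$. By (F1) and Assumption 1, $\Pr(\mathcal A)\ge1-1/d$. Since $B$ has the law of $G^\top/\|G\|_F$, this also proves $\nu(\mathcal M_0)\ge1-1/d$.

Put $x=1-\|U^\top\theta\|_F^2$. Then $q$ can be written as $\sqrt{1-x}\,\xi$, where $\xi$ is independent of $x$ and is one coordinate of a uniform unit vector in $\mathbb R^{rd}$. By (F2), $y=1-\xi^2$ satisfies $\Pr(y\le v)\le v^{a'/2}$.

Let $U_0$ be an orthonormal basis of the column space of $\theta$. On $\mathcal A$,
$$x\ge\frac{0.99}r\|(I-UU^\top)U_0\|_F^2=\frac{0.99}r\|(I-U_0U_0^\top)U\|_F^2\ge0.99^2\,\frac{\|(I-U_0U_0^\top)G\|_F^2}{\|G\|_F^2}.$$
The last ratio is $\mathrm{Beta}(a/2,r^2/2)$. By (F2), the independence of $x$ and $\mathcal A$, and Assumption 1,
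$$\Pr(x\le v)\le2e^{rdH(r/d)/2}(v/0.99^2)^{a/2}\le(\kappa v)^{a/2},\qquad\kappa=1.05.\tag{4}$$

Thus $V_1=(\kappa x)^{a/2}$ and $V_2=y^{a'/2}$ are independent, and each stochastically dominates a uniform variable on $[0,1]$. Suppose that $|q|\ge s$, where $0\le s<1$. Then $(1-x)(1-y)\ge s^2$, so $x,y\le1-s^2$. The Cauchy–Schwarz inequality $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1$ also gives $\sqrt{xy}\le1-s$. Since $a'\ge a$, it follows that
$$V_1\le v_1:=(\kappa(1-s^2))^{a/2},\qquad V_2\le v_2:=(1-s^2)^{a'/2},\qquad V_1V_2\le\frac{v_1v_2}{(1+s)^a}.$$
These inequalities define a downward-closed region of the positive quadrant. Its probability is at most its area, which is $v_1v_2(1+s)^{-a}(1+a\log(1+s))$. We obtain the key estimate
$$\Pr(|q|\ge s)\le k\Big(\frac{\sqrt\kappa}{1+s}\Big)^a(1-s^2)^{m/2}.\tag{5}$$

*(a)* If $|q|<1/10$, then $h\le\exp\{2rd(1-x)\xi^2\}$. The even moments of $\xi$ are at most those of $N(0,1/(rd))$. For $x\ge7/8$, the conditional expectation of this bound is therefore at most
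$$(1-4(1-x))^{-1/2}\le1+4(1-x).$$
Moreover, $\mathbb E(1-x)=r/d$. By (4) and $m\le3a$, the event $x<7/8$ contributes at most $(7\kappa/8)^{a/2}\,0.99^{-m/2}\le0.95^{a/2}$.

*(b)* By (5), $\Pr(|q|\ge1/10,\ h\ge2^j)\le k\,0.94^a\,2^{-j}$ for each integer $j\ge0$. Summing over the dyadic ranges of $h$ up to $d^{8m}$ gives at most $2k(1+8m\log_2d)\,0.94^a\le e^{-ck}$.

*(c)* If $\|\theta'-\theta\|_F\le v$, then $q\ge1-v^2/2$. By (5), this ball has $\nu$-mass at most $k\,0.52^av^m$ for all sufficiently small $v$, uniformly in $\theta\in\mathcal M_0$. The differentiation theorem for measures on $\mathcal M$ gives absolute continuity on $\mathcal M_0$ and the density bound. ∎

### B.2. Proof of Lemma B.2

Since $T_\theta\mathcal M\perp\theta$, the matrix $Z|_\theta$ is standard Gaussian under $\mathbb P$, given $\theta$. We bound the failure probability of each condition in $\mathcal R$.

- The condition $\theta\in\mathcal M_0$ fails with probability at most $1/d$.
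- Since $\mathbb E\|Z\|_F^2\le d^4$, the norm condition fails with probability at most $1/d$.
- If $\sigma_m(Z|_\theta)<d^{-4}$, some column is within $\sqrt m\,d^{-4}$ of the span of the others. Each such distance is distributed as $|N(0,1)|$, so this has probability at most $m^{3/2}d^{-4}\le1/d$.
- The determinant $J$ is a product $\chi_1\cdots\chi_m$ of independent chi variables. For $i\ge2$ we have $\mathbb E\chi_i^{-1}=\Gamma(\frac{i-1}2)/(\sqrt2\,\Gamma(\frac i2))$. Hence $\mathbb E[N_m/(\chi_2\cdots\chi_m)]=m\sqrt{\pi/2}\le2k$. Markov's inequality and $\Pr(\chi_1<1/d)\le1/d$ bound the last failure probability by $2/d$.

For the separation, replace $\theta'$ by $-\theta'$ if necessary so that $q=\langle\theta,\theta'\rangle\ge0$. Put $W=\theta'-q\theta$ and $\varepsilon=\|W\|_F=\sqrt{1-q^2}>0$. We may assume $\varepsilon\le1/(4\sqrt r)$, since otherwise there is nothing to prove.

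Choose bases in which $\theta$ is supported on its upper left $r\times r$ block. The same block $A$ of $\theta'$ satisfies $\sigma_r(A)\ge q\sigma_r(\theta)-\varepsilon\ge1/(2\sqrt r)$. Because $\theta'$ has rank $r$, we have $W_{22}=W_{21}A^{-1}W_{12}$. Therefore $\|W_{22}\|_F\le\sqrt r\,\varepsilon^2\le\varepsilon/4$.

Let $W_T$ be $W$ with its lower right block set to zero. Then $W_T\in T_\theta\mathcal M$ and $\|W_T\|_F\ge\varepsilon/2$. Since $ZW=0$,
$$d^{-4}\varepsilon/2\le\|ZW_T\|=\|Z(W-W_T)\|\le d^3\sqrt r\,\varepsilon^2.$$
Thus $\varepsilon\ge d^{-7}/(2\sqrt r)\ge d^{-8}$. ∎

### B.3. Proof of Lemma B.3

By a partition of unity, we may assume that there is a smooth $O(\theta)\in\mathbb R^{D\times(D-1)}$ whose orthonormal columns span $(\Pi\theta)^\perp$. Consider the map $(\theta,Y)\mapsto G=YO(\theta)^\top$, where $Y\in\mathbb R^{m\times(D-1)}$. Its domain and target both have dimension $mD$. The preimages of $G$ correspond one-to-one to the solutions of $G\Pi\theta=0$.

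Differentiation gives
$$dG\,\frac{\Pi\theta}{\|\Pi\theta\|}=-\frac{G\Pi\,d\theta}{\|\Pi\theta\|},\qquad dG\,O(\theta)=dY+(\text{terms in }d\theta).$$
The differential is block triangular, with Jacobian $J(\theta,G\Pi)\|\Pi\theta\|^{-m}$. The standard Gaussian density at $G$ is $(2\pi)^{-m/2}$ times the standard Gaussian density at $Y$. Finally, for standard Gaussian $Y$, the matrix $YO(\theta)^\top$ has the law of $G$ given $G\Pi\theta=0$. The area formula now gives the identity. ∎

## Appendix C. Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Let $\mathcal F_t$ be generated by $\mathcal F_0$ and the first $t$ rewards. Define
$$M_t=\mathbb E[\Theta^*\mid\mathcal F_t],\quad\bar z_t=\langle X_t,M_{t-1}\rangle,\quad v_t=\mathbb E(z_t-\bar z_t)^2,\quad e_t=y_t-\mathbb E[y_t\mid\mathcal F_{t-1}].$$
The divergence between the reward laws at $z,z'\in[-1,1]$ is at most $k_\mu(z-z')^2/(2\phi)$. Using the law at $\bar z_t$ as a reference in round $t$, the chain rule bounds the mutual information by $\frac{k_\mu}{2\phi}\sum_tv_t$.

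Since $\mu'\ge c_\mu$, we have $\operatorname{Cov}(z,\mu(z))\ge c_\mu\operatorname{Var}(z)$ for every random $z\in[-1,1]$. Apply this conditionally on $\mathcal F_{t-1}$, and use that $X_t$ and $e_t$ are $\mathcal F_t$-measurable. This gives
$$c_\mu v_t\le\mathbb E[(z_t-\bar z_t)e_t]=\mathbb E[\langle\Pi X_t,M_t-M_{t-1}\rangle e_t].$$
We have $\mathbb E[e_t^2\mid\mathcal F_{t-1}]\le\phi k_\mu+k_\mu^2$. Orthogonality of martingale increments gives $\sum_t\mathbb E\|M_t-M_{t-1}\|_F^2\le\mathbb E\|\Theta^*-\mathbb E\Theta^*\|_F^2$. Summing the last display over $t$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

**Proof of Theorem 2.** Draw $(\theta,Z)\sim\mathbb P$ and set $\Theta^*=\rho\theta$. By Lemma 1, we may assume that the policy observes $Z$. Put
$$T'=\min\Big\{T,\Big\lceil\Big(\frac{c_1k}{4K_\mu\rho}\Big)^2\Big\rceil\Big\},\qquad\bar X=\frac1{T'}\sum_{t\le T'}X_t.$$
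The average $\bar X$ depends on $T'-1$ rewards. Lemma 2 therefore gives $I(\theta;\bar X\mid Z)\le K_\mu\rho\sqrt{T'-1}\le c_1k/4$.

Let $\mathcal A=\mathcal R\cap\{\langle\bar X,\theta\rangle\ge3/4\}$. Consider the law under which $\theta$ and $\bar X$ keep their conditional distributions given $Z$ but are conditionally independent. By Theorem 1, this law gives $\mathcal A$ probability at most $e^{-c_1k}$. The divergence of the true law from it is $I(\theta;\bar X\mid Z)$. By (F3), the true probability of $\mathcal A$ is at most $1/4+\log2/(c_1k)\le1/2$.

Hence, with probability at least $1/2-5/d\ge1/4$, we have $\theta\in\mathcal M_0$ and $\langle\bar X,\theta\rangle<3/4$. On this event
$$R_T\ge c_\mu\rho T'\Big(\max_{X\in\mathcal X}\langle X,\theta\rangle-\frac34\Big)\ge\frac{c_\mu\rho T'}8.$$
Since regret is nonnegative, some $\theta\in\mathcal M_0$ has $\mathbb ER_T\ge c_\mu\rho T'/32$. This is the first claim. The second follows with $\rho=\min\{1,k/\sqrt T\}$. ∎

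## Appendix D. Proof of Theorem 3

Let $\Pi=I-\theta\theta^\top$, $\varepsilon=\|\Pi\hat\theta\|_F$ and $\eta=\eta_\ell$.

**Step 1: From estimation to regret.** Condition on $\hat\theta$ and put $z=\langle\hat\theta,\Theta^*\rangle$. The better of the actions $\pm\hat\theta$ has regret at most $k_\mu(1-\sqrt{1-\varepsilon^2})\le k_\mu\varepsilon^2$ per round.

Suppose that $z>0$. The increments of $S_t$ have conditional mean at least $c_\mu z$ and conditional variance at most $\phi k_\mu$. Markov's inequality for the martingale part gives $\Pr(S_t\le0)\le\sqrt{\phi k_\mu}/(c_\mu z\sqrt t)$. A wrong sign costs at most $2k_\mu z$ more. The case $z<0$ is symmetric, and the case $z=0$ is trivial. Thus
$$\mathbb ER_T\le C\sqrt T+k_\mu T\,\mathbb E\varepsilon^2.\tag{6}$$

**Step 2: Gaussian estimates.** By Lemma 1, $Z=G\Pi+\xi\theta^\top$. Here $G$ is a standard Gaussian $\ell\times D$ matrix, and $\xi$ is independent of it with independent coordinates $N(0,\eta_j^2)$, where $\eta_j\le\eta$.

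For a compact set $\mathcal S$ of unit vectors with Gaussian width $\omega$, Gordon (1988) gives
$$\mathbb E\max_{w\in\mathcal S}\|Gw\|\le\sqrt\ell+\omega,\qquad\mathbb E\min_{w\in\mathcal S}\|Gw\|\ge\sqrt{\ell-1}-\omega.$$
The unit matrices of rank at most $4r$ have width at most $4\sqrt{rd}\le4\sqrt k$. Let $K$ be the maximum of $\|Gw\|$ over these matrices. For $u\ge10$, Gaussian concentration gives
$$\Pr(K>u\sqrt\ell)\le e^{-u^2\ell/8},\qquad\Pr(\|\xi\|>u\eta\sqrt\ell)\le e^{-u^2\ell/8}.\tag{7}$$
For a fixed unit $w$, we also have $\Pr(\|Gw\|\le v\sqrt\ell)\le(2v)^\ell$.

For $\delta\le1$, the rank-$r$ projections have an operator norm $\delta$-net of size $(C/\delta)^a$ (Szarek 1982). For each projection, cover the $a'$-dimensional sphere of unit matrices with columns in its range. This yields a $\delta$-net of $\overline{\mathcal M}$ of size $(C/\delta)^{k-1}$.

**Step 3: The first bound.** Suppose that $\eta>0$, and put $\gamma=(\ell-k+1)/\ell$. Since $\|Z\hat\theta\|\le\|Z\theta\|=\|\xi\|$, we have $\|G\Pi\hat\theta\|\le2\|\xi\|$.

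Suppose that neither event in (7) occurs and that $\varepsilon\ge2u^2\eta^\gamma$. The point $\theta'$ of an $\eta$-net nearest to $\hat\theta$ then satisfies $\|\Pi\theta'\|_F\ge u^2\eta^\gamma$. Since $\Pi(\theta'-\hat\theta)$ has rank at most $3r$, it also satisfies $\|G\Pi\theta'\|\le3u\eta\sqrt\ell$. A union bound gives
$$\Pr(\varepsilon\ge2u^2\eta^\gamma)\le2e^{-u^2\ell/8}+(C/\eta)^{k-1}(6\eta^{1-\gamma}/u)^\ell\le(C/u)^\ell.$$
As $\ell\ge5$, integration gives $\mathbb E\varepsilon^2\le C\eta^{2\gamma}$. The argument used only $\eta_j\le\eta\le1$. If $\eta_\ell=0$, it applies to every $\eta\in(0,1]$ and shows that $\varepsilon=0$ almost surely. The first bound follows from (6).

**Step 4: The second bound.** Now $\eta\le1/4$ and $\ell\ge Ck$. Let $\mathcal S$ consist of the unit matrices of rank at most $2r$ orthogonal to $\theta$, and put $\beta=\min_{\mathcal S}\|Gw\|$. Write $\hat\theta=q\theta+\varepsilon w$ with $w\in\mathcal S$. If $\varepsilon>0$, the inequality $\|q\xi+\varepsilon Gw\|\le\|\xi\|$ yields
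$$\varepsilon\beta\le2\|\xi\|,\qquad\varepsilon(\beta^2-\|\xi\|^2)\le2\max_{w\in\mathcal S}|\xi^\top Gw|.\tag{8}$$
Both inequalities are trivial if $\varepsilon=0$.

By Gordon's inequality and concentration, the event $\mathcal B=\{\beta^2\ge\ell/2,\ \|\xi\|^2\le\ell/4\}$ has probability at least $1-2e^{-c\ell}$. Given $\xi$, the vector $G^\top\xi$ is $\|\xi\|$ times a standard Gaussian $d\times d$ matrix. The maximum in (8) therefore has second moment at most $C\eta^2\ell rd$. Hence $\mathbb E[\varepsilon^2;\mathcal B]\le C\eta^2k/\ell$.

For $v\le1/100$, use a $v^{3/2}$-net of $\mathcal S$ and (7) with $u=v^{-1/2}$. This gives
$$\Pr(\beta\le v\sqrt\ell)\le e^{-\ell/(8v)}+(C/v^{3/2})^{2k}(4v)^\ell\le(Cv)^{\ell/2}.$$
Thus $\mathbb E\beta^{-4}\le C\ell^{-2}$. The first inequality in (8) and independence give $\mathbb E\varepsilon^4\le C\eta^4$. By the Cauchy–Schwarz inequality, $\mathbb E[\varepsilon^2;\mathcal B^c]\le C\eta^2e^{-c\ell}$. Altogether $\mathbb E\varepsilon^2\le Ck/(\alpha\ell\lambda_\ell)$, and (6) completes the proof. ∎

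## Appendix E. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** The parameters $\pm\rho\theta$ give the same feature law. The divergence between their histories is at most $2k_\mu\rho^2T/\phi$. For $\rho=c/\sqrt T$, the total variation distance is at most $1/2$. The two expectations of $\langle X_t,\theta\rangle$ then differ by at most $1$, so the two regrets sum to at least $c_\mu\rho T$. This proves the first bound.

The second bound uses the observation of Rusmevichientong and Tsitsiklis (2010) that small regret limits exploration. Let $\theta_0=r^{-1/2}\operatorname{diag}(I_r,0)$, and let $\Pi$ project onto the upper right $r\times(d-r)$ block. Draw $\xi$ uniformly from the unit sphere of this block. For $0<\tau\le1/2$, set
$$\Theta^*=\theta=\sqrt{1-\tau^2}\,\theta_0+\tau\xi.$$
This matrix has unit norm and rank $r$, and $\sigma_r(\theta)^2\ge3/(4r)$.

By Lemma 1, the divergence of the feature law at $\theta$ from that at $\theta_0$ is
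$$\frac{\tau^2}2\sum_j\frac{(\alpha\lambda_j)^2}{1+\alpha\lambda_j}\le\frac{\alpha\tau^2}2\operatorname{tr}L=\alpha|\mathcal E|\tau^2.$$
This also bounds the information that the features carry about $\theta$.

The regret in round $t$ is at least $c_\mu(1-\langle X_t,\theta\rangle)\ge\frac{c_\mu}2\|\Pi X_t-\tau\xi\|_F^2$. Suppose that the Bayes regret is at most $c_\mu T\tau^2/32$. Then
$$\sum_t\mathbb E\|\Pi X_t-\tau\xi\|_F^2\le T\tau^2/16,\qquad\text{and so}\qquad\sum_t\mathbb E\|\Pi X_t\|_F^2\le2T\tau^2.$$
By Lemma 2, the features and rewards together carry at most $\tau^2(\alpha|\mathcal E|+K_\mu\sqrt{2T})$ nats.

By Jensen's and Markov's inequalities, $\hat\xi=\sum_t\Pi X_t/(\tau T)$ is within $1/2$ of $\xi$ with probability at least $3/4$. By (F2), an estimate independent of $\xi$ achieves this with probability at most $2^{-(a-1)}$. Hence (F3) gives
$$\tfrac34(a-1)\log2\le\tau^2\big(\alpha|\mathcal E|+K_\mu\sqrt{2T}\big)+\log2.$$
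This fails for $\tau^2=c\min\{1,k/\sqrt T,k/(\alpha|\mathcal E|)\}$ with $c$ small. For that choice the Bayes regret exceeds $c_\mu T\tau^2/32$. ∎

**Proof of Theorem 5.** Part 1 combines Theorems 2, 3 and 4 with Proposition 1.

For Part 2, the Laplacian eigenvalues lie in $[0,2\Delta]$ and have mean $\Delta$. At least $n/3$ of them are therefore at least $\Delta/2$. With $\ell=\lceil n/3\rceil$, we get $\alpha\lambda_\ell\ge15$ and $\ell\lambda_\ell\ge|\mathcal E|/3$. The better of Theorem 3 and Proposition 1 gives the upper bound. Since $\alpha|\mathcal E|\ge k$, the two bounds of Theorem 4 give the lower bound. ∎

## Appendix F. The Graph-Free Benchmark

**Proof of Proposition 1.** Let $p=\lceil C(r+\log(dT))\rceil$. Pad $\Theta^*$ with zeros if necessary so that $d\ge p$, and let $i_*=2\lceil\log_2(37d)\rceil+3$.

*One epoch.* Start from any $d\times p$ matrix $Q_0$ with orthonormal columns. For $i=1,\dots,i_*$, measure each entry of $\Theta^*Q_{i-1}$ if $i$ is odd, and of $\Theta^{*\top}Q_{i-1}$ if $i$ is even. Each entry is the mean reward of a unit action, and we average $s^{-2}$ repetitions. The result $Y_i$ has noise $sG_i$, with $G_i$ standard Gaussian. Let $Q_i$ be an orthonormal basis of the columns of $Y_i$. The output is $\hat\Theta=Y_{i_*}Q_{i_*-1}^\top$.

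Write $\Theta^*=U\Sigma V^\top$ with $\Sigma$ diagonal of size $r$. Put $P_i=U^\top Q_iQ_i^\top U$ for odd $i$, and use $V$ in place of $U$ for even $i$. For odd $i$, the matrix $B=U^\top Y_i$ equals $A+sU^\top G_i$, where $AA^\top=\Sigma P_{i-1}\Sigma$. Rotate the columns so that $A=(A_1,0)$ with $A_1$ square, and split $U^\top G_i=(G',G'')$ accordingly. By (F1), with probability at least $1-Ce^{-cp}$,
$$\|G'\|^2\le p/4,\qquad\sigma_r(G'')^2\ge p/2,\qquad\|G_i\|^2\le9d.$$
On this event $BB^\top\succeq\frac12AA^\top-s^2G'G'^\top+s^2G''G''^\top\succeq\frac14(AA^\top+s^2pI)$. Also $Y_i^\top Y_i\preceq B^\top B+9s^2dI$. Since $P_i=B(Y_i^\top Y_i)^{-1}B^\top$, we obtain
$$P_i^{-1}\preceq I+36s^2d\,(\Sigma P_{i-1}\Sigma+s^2pI)^{-1}.$$
The same bound holds for even $i$. By induction, $P_i\succeq\operatorname{diag}_j(1/w_{i,j})$, where
$$w_{1,j}=37d,\qquad w_{i,j}=1+\frac{36s^2d}{\Sigma_{jj}^2/w_{i-1,j}+s^2p}.$$

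If $\Sigma_{jj}^2\ge72s^2d$, then $w_{i,j}\le1+w_{i-1,j}/2$. Hence $w_{i_*-2,j}\le3$, and one more step gives $\Sigma_{jj}^2(1-(P_{i_*-1})_{jj})\le108s^2d$. This last bound is trivial for the other $j$. Therefore $\|\hat\Theta-\Theta^*\|_F^2\le108s^2dr+9s^2dp$. The epoch lasts $N=dp\,i_*/s^2$ rounds, so its error is at most $\Gamma_0/\sqrt N$, where $\Gamma_0=11dp\sqrt{i_*}$.

*The policy.* Run epochs with $s^{-2}=1,2,4,\dots$ until $N\|\hat\Theta\|_F\ge4\Gamma_0\sqrt T$. Then play $\hat\Theta/\|\hat\Theta\|_F$ in all remaining rounds. By the choice of $p$, failures of the events above contribute $O(1)$ to the expected regret.

Otherwise, every completed epoch that does not trigger the stop has $N\rho\le5\Gamma_0\sqrt T$. The first epoch costs at most $2\min\{T,dp\,i_*\}\le\Gamma_0\sqrt T$. Since the lengths double, all exploration costs $O(\Gamma_0\sqrt T)$. At the stopping epoch $N\rho\ge3\Gamma_0\sqrt T$, so each later round costs at most $2\|\hat\Theta-\Theta^*\|_F^2/\rho\le\Gamma_0/\sqrt T$. The total is $O(\Gamma_0\sqrt T)=\tilde{\mathcal O}(k\sqrt T)$. ∎
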